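# Independent Nonlinear Components of Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karhunen–Loève expansion represents a random function through uncorrelated scores, which need not be independent outside the Gaussian case. In finite dimension, Gunsilius and Schennach obtain independent factors by transporting the data onto a standard normal vector. This paper shows that their construction has an infinite-dimensional limit, with white noise in place of the normal vector. For a square-integrable random element of a separable Hilbert space, we establish (i) an approximate monotonicity property of each factor, with constants that depend neither on the distribution nor on the dimension; (ii) an invertible Brenier map from the data onto white noise, whenever the distribution gives no mass to Lipschitz hypersurfaces; (iii) an entropy operator with discrete spectrum, which ranks all the factors under a finite conditional entropy condition; and (iv) consistency of the estimated principal factors under the condition in (ii), for stationary ergodic samples, simple eigenvalues and a slowly vanishing smoothing parameter. The condition in (ii) holds for smooth elliptic diffusions. The conditions in (ii) and (iii) both hold for any square-integrable signal observed with independent nondegenerate Gaussian noise.

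## 1 Introduction

Many data sets consist of curves, such as yield curves, intraday prices or growth trajectories. They are usually summarized through the Karhunen–Loève expansion (Loève (1978), Ramsay and Silverman (2005)), which is principal component analysis (PCA) in a Hilbert space. This expansion also explains why PCA can be trusted with many variables: as a curve is recorded in finer detail, its principal components converge to well-defined limits.

Gunsilius and Schennach (2019), hereafter GS, proposed a nonlinear form of PCA with exactly independent factors. They send the data to a standard normal vector by a Brenier map, that is, by the gradient of a convex function. They then use the rotation invariance of the normal to select the directions that carry the most entropy. With many variables, they apply the method to a few linear components and check that the output changes little when more are included. It is natural to ask whether the factors do converge as variables are added, and whether the limit is a nonlinear Karhunen–Loève expansion.

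A simple example shows that this is not automatic. Let $Y$ be a Gaussian element of $\ell^2$ whose covariance has kernel spanned by a vector with infinitely many nonzero coordinates. The first $d$ coordinates of $Y$ have a smooth positive density for every $d$, so the GS map is always defined and invertible. Yet at least one of its coordinates fails to converge as $d\to\infty$ (see Section 4). Part of the normal vector becomes independent of the data in the limit.

This paper shows that, for square-integrable data, such a loss can occur only on countably many Lipschitz hypersurfaces. If the distribution gives these sets no mass, then the finite-dimensional maps converge, their limit turns $Y$ into white noise, and $Y$ can be recovered from that noise. The key ingredient is a dimension-free inequality for Brenier maps onto the normal, which appears to be new even in $\mathbb R^d$. We then extend the entropy decomposition of GS to this setting and estimate the resulting factors without estimating a density.

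Section 2 describes the idea and states the results. Section 3 compares them with earlier work, and Section 4 verifies the assumptions in examples. Proofs are given in the Appendix.

## 2 Method

### 2.1 Outline

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. The counterpart of the standard normal vector is *white noise*: a centered Gaussian family $X=(X(u))_{u\in\mathbb H}$ with $E[X(u)X(v)]=\langle u,v\rangle$. In any orthonormal basis $(e_j)$, we identify $X$ with the sequence of independent standard normals $X(e_j)$. This sequence has infinite norm, so $X$ is not an element of $\mathbb H$.

Generating the data from the noise, in the form $Y=G(X)$ with $G$ a limit of gradients of convex functions, is a preliminary step. Factor analysis requires the reverse: the factors $X(u)$ must be functions of $Y$.

For a unit vector $u$, write $y_\perp=y-\langle y,u\rangle u$, and consider the cone

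$$\mathcal C(u,\eta)=\{y:\|y_\perp\|<\eta\langle y,u\rangle\}.$$

In $\mathbb R^d$, if $y=G(x)$ and $y'=G(x')$, monotonicity of $G$ gives

$$y'-y\in\mathcal C(u,\eta)\quad\Longrightarrow\quad\langle x',u\rangle\ge\langle x,u\rangle-\eta\|x'-x\|. \tag{1}$$

The classical proof of invertibility rests on this implication. Since $\|x'-x\|$ can be of order $\sqrt d$, it says nothing in the limit.

We show that $\|x'-x\|$ can, in effect, be replaced by a quantity of order one. To do so, we transport the data a second time, onto a normal vector conditioned to lie in a thin slab orthogonal to $u$. The second potential is almost flat along $u$, so the difference of the two potentials retains the factor of interest. The large terms in the other directions cancel, and the gradient of the difference obeys a dimension-free bound. Integrating this gradient around a rectangle with opposite corners $y$ and $y'$ gives the result. The sides of the rectangle may leave the support of the data, so we first place a small amount of probability mass on them.

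### 2.2 Main results

#### 2.2.1 Recovering the factors from the data

Let $\mu$ be the distribution of $Y$. The following condition is maintained in all results.

**Assumption 1** *The random element $Y$ takes values in $\mathbb H$ and $E\|Y\|^2<\infty$.*

Let $\mathcal G$ be the closure, in mean square, of the set of maps

$$G(X)=\sum_{i=1}^k\partial_i\varphi\big(X(h_1),\ldots,X(h_k)\big)\,h_i, \tag{2}$$

where $k$ is finite, the $h_i$ are orthonormal, and $\varphi$ is convex on $\mathbb R^k$ with a gradient that is square-integrable under the normal distribution. Let $W_2$ denote the quadratic Wasserstein distance. The next lemma follows quickly from an inequality of Ruan (2026) and Letrouit and Manole (2026). We include it to define our objects and claim no novelty for it.

**Lemma 1** *There is exactly one $G_\mu\in\mathcal G$ such that $G_\mu(X)$ has distribution $\mu$. If $W_2(\mu_n,\mu)\to0$, then $G_{\mu_n}\to G_\mu$ in mean square.*

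From now on we write $G=G_\mu$ and $Y=G(X)$. Our first result replaces (1).

**Theorem 1** *Let $u$ be a unit vector, $\delta\in(0,1]$ and $\eta>0$. There is a Borel set $N\subset\mathbb R\times\mathbb H$ with*

$$P\big[(X(u),Y)\in N\big]\le\frac{300}{\delta^2}\exp\left(-\Big(\frac{\delta}{32\eta}\Big)^2\right) \tag{3}$$

*such that any two points $(a,y)$ and $(a',y')$ outside $N$ satisfy*

$$y'-y\in\mathcal C(u,\eta)\quad\Longrightarrow\quad a'\ge a-\delta.$$

Thus, outside a rare event, moving the data in a direction close to $u$ cannot lower the factor $X(u)$ by more than $\delta$. The theorem applies in particular to distributions on $\mathbb R^d$, with the same constants for all $d$.

**Remark** The order $\delta^2/\eta^2$ of the exponent cannot be improved as $\eta\to0$. Take $Y=X(v)v$ and $u=v\cos\alpha+w\sin\alpha$, with $v,w$ orthonormal and $\tan\alpha=\eta/2$. Couple two white noises so that $X'(w)=-X(w)$ and, with probability near one, $X'(v)$ exceeds $X(v)$ by an arbitrarily small amount. This shows that any admissible $N$ has probability at least $\frac12P[X(w)>\delta/(2\sin\alpha)]$.

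A *Lipschitz hypersurface* is a set $\{y:\langle y,u\rangle=g(y_\perp)\}$, where $u$ is a unit vector and $g$ is a Lipschitz function on its orthogonal complement.

**Assumption 2** *The distribution $\mu$ gives zero mass to every Lipschitz hypersurface.*

This condition stands in for the existence of a density. It cannot be dropped, as the example in the Introduction shows, although we do not claim that it is necessary. Our main result is the following.

**Theorem 2** *(i) There is a countable union $\mathcal S$ of Lipschitz hypersurfaces and, for each $u\in\mathbb H$, a Borel function $T_u$ such that $X(u)=T_u(Y)$ almost surely on $\{Y\notin\mathcal S\}$.*

*(ii) Under Assumption 2, for every orthonormal basis $(e_j)$, the map $T=(T_{e_1},T_{e_2},\ldots)$ sends $Y$ to a sequence of independent standard normals, and $G(T(Y))=Y$ almost surely. Up to null sets, it is the only map from $\mu$ onto white noise that has an inverse in $\mathcal G$.*

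We call $T$ the Brenier map from $\mu$ onto white noise. It is the limit of the maps used by GS.

**Corollary 1** *Let Assumption 2 hold, and let $P_d$ project onto the first $d$ vectors of an orthonormal basis. Suppose that each $P_dY$ has a density, and let $T^d$ be its Brenier map onto the standard normal. Then $\langle T^d(P_dY),u\rangle\to T_u(Y)$ in mean square for every $u\in\mathbb H$.*

The limit is the same for every basis used to discretize the data.

#### 2.2.2 Entropy decomposition

GS rank the factors through the expected logarithm of the Jacobian of $T^{-1}$. Since $G$ need not be differentiable, we smooth it first. Let $Z$ be a white noise independent of $X$. For $\varepsilon\in(0,1]$, define the operators $A_\varepsilon(x)$ and $J_\varepsilon$ by

$$A_\varepsilon(x)h=\frac1{\sqrt\varepsilon}E\Big[G\big(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,Z\big)Z(h)\Big],\qquad J_\varepsilon=E\ln\big(A_\varepsilon(X)+\varepsilon I\big). \tag{4}$$

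We show in the Appendix that $A_\varepsilon(X)$ is positive semidefinite and that $J_\varepsilon$ decreases as $\varepsilon\downarrow0$. The *entropy contribution* of a unit vector $u$ can therefore be defined as

$$H_u=\tfrac12\ln(2\pi e)+\lim_{\varepsilon\downarrow0}\langle J_\varepsilon u,u\rangle\in[-\infty,\infty).$$

Let $\mathbb H_0$ be the closed span of the unit vectors with $H_u>-\infty$. Let $h(\langle Y,u\rangle\mid Y_\perp)$ denote conditional differential entropy, taken to be $-\infty$ when there is no conditional density.

**Theorem 3** *(i) The space $\mathbb H_0$ has an orthonormal basis $u^1,u^2,\ldots$ (possibly finite or empty) with finite contributions $H_{u^1}\ge H_{u^2}\ge\cdots$, such that*

$$H_u=\sum_j\langle u,u^j\rangle^2H_{u^j}\quad\text{for every unit vector }u\in\mathbb H_0. \tag{5}$$

*If the basis is infinite, $H_{u^j}\to-\infty$. For each finite $k\le\dim\mathbb H_0$, the vectors $u^1,\ldots,u^k$ maximize $\sum_{j\le k}H_{v^j}$ over all orthonormal $v^1,\ldots,v^k$.*

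*(ii) Every unit vector satisfies $H_u\ge h(\langle Y,u\rangle\mid Y_\perp)$. In particular, $\mathbb H_0=\mathbb H$ if these conditional entropies are finite along some orthonormal basis.*

When Assumption 2 holds and $\mathbb H_0=\mathbb H$, Theorems 2 and 3 give a nonlinear Karhunen–Loève expansion. The principal factors

$$x_j=T_{u^j}(Y),\qquad j=1,2,\ldots$$

are independent standard normal functions of the data, ordered by entropy, and together they determine $Y$. By martingale convergence, the $k$-factor representation $E[Y\mid x_1,\ldots,x_k]$ tends to $Y$ in mean square. We average over the omitted factors, whereas GS set them to zero, because $G$ is only defined almost everywhere.

#### 2.2.3 Relationship to linear PCA and to the finite-dimensional method

Let $C$ be the covariance operator of $Y$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Theorem 4** *(i) For every $j\le\dim\mathbb H_0$, we have $H_{u^j}\le\frac12\ln(2\pi e\lambda_j)$.*

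*(ii) If $Y$ is Gaussian and $C$ is injective, equality holds for all $j$, the $u^j$ are eigenvectors of $C$, and $x_j=\langle Y-EY,u^j\rangle/\sqrt{\lambda_j}$.*

*(iii) If $Y$ has a density on a finite-dimensional subspace and $T$ is its Brenier map onto the standard normal of that subspace, then every unit vector $u$ in the subspace satisfies*

$$H_u=\tfrac12\ln(2\pi e)-E\langle\ln DT(Y)\,u,u\rangle.$$

Part (iii) is the formula of GS. Part (i) shows that linear PCA bounds the entropy of each nonlinear factor separately.

#### 2.2.4 Asymptotics

Let $\hat\mu_n$ be the empirical distribution of $Y_1,\ldots,Y_n$, and let $\hat G=G_{\hat\mu_n}$. Let $\hat J$ be the operator $J_{\varepsilon_n}$ of (4) computed from $\hat G$, with eigenvalues $\hat\ell_1\ge\hat\ell_2\ge\cdots$ and unit eigenvectors $\hat u^j$. The estimated $j$-th factor of observation $i$ is

$$\hat x_{ij}=E\big[X(\hat u^j)\mid\hat G(X)=Y_i\big],$$

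where the expectation is over $X$, with the sample held fixed.

**Theorem 5** *Let $(Y_i)$ be stationary and ergodic with marginal distribution $\mu$. Let $\varepsilon_n\to0$ slowly enough that $W_2(\hat\mu_n,\mu)/\varepsilon_n^2\xrightarrow{p}0$; such sequences exist. Fix a finite $j\le\dim\mathbb H_0$. Then $\frac12\ln(2\pi e)+\hat\ell_j\xrightarrow{p}H_{u^j}$.*

*If $H_{u^j}\ne H_{u^i}$ for all $i\ne j$, then $\hat u^j\xrightarrow{p}u^j$ for a suitable choice of sign. If Assumption 2 also holds, then*

$$\frac1n\sum_{i=1}^n\big(\hat x_{ij}-T_{u^j}(Y_i)\big)^2\xrightarrow{p}0.$$

No regularity of the transport map is required.

### 2.3 Implementation

The estimator solves a semi-discrete transport problem in the span of the observations. One minimizes the convex function

$$(c_1,\ldots,c_n)\mapsto E\max_i\{X(Y_i)-c_i\}+\frac1n\sum_{i=1}^nc_i,$$

and $\hat G(X)$ is then the observation that attains the maximum. The vector $(X(Y_i))_{i\le n}$ is normal with covariance matrix $(\langle Y_i,Y_k\rangle)_{i,k}$, so this Gram matrix is the only input needed to obtain the factors. All expectations are finite-dimensional normal integrals and can be simulated. Theorem 5 treats them as exact.

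## 3 Discussion

Brenier's theorem (Brenier (1991), McCann (1995)) has been extended to pairs of distributions on a Hilbert space (Ambrosio, Gigli, and Savaré (2008)). The closest result is that of González-Sanz, Hallin, and Sen (2023), who construct monotone maps under Assumption 2. Their target is a distribution on $\mathbb H$, which excludes white noise. Independent factors can be obtained from a Gaussian target on $\mathbb H$, or from the triangular map of Rosenblatt (1952), but they then depend on a choice of covariance or of ordered basis. No distribution on $\mathbb H$ other than the point mass at zero has the rotation invariance on which the GS method relies.

Feyel and Üstünel (2004) do work with white noise, but their maps are perturbations of the identity by $\mathbb H$-valued shifts. Both of their distributions therefore live on sequences of infinite norm. The transport-based principal components of Hallin, Nordhausen, and Radojicic (2026) are, like those of GS, finite-dimensional.

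The dimension-free stability inequality of Ruan (2026) and Letrouit and Manole (2026) controls the potential of the map from the noise to the data. It does not settle invertibility, since a limit of invertible maps need not be invertible. Theorem 1 supplies the control that is needed in the opposite direction.

Several of our tools are borrowed. Lemma 2 below is the computation behind the transport proof of the Prékopa–Leindler inequality, which goes back to McCann; Kolesnikov (2013) gives a version in relative entropy. The passage from a cone condition to Lipschitz hypersurfaces follows Zajíček (1978). Using the duality theorem of Kellerer (1984) to turn statements about all couplings into pointwise statements is an idea found in Beiglböck, Goldstern, Maresch, and Schachermayer (2009). The comparison with a slab and the rectangle argument in Lemma 3 are, to our knowledge, new.

## 4 Illustrative Examples

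### 4.1 Noisy signals and diffusions

Assumption 2 is preserved under mixtures and under absolutely continuous changes of measure. It can also be checked by a criterion modeled on that of Bouleau and Hirsch (1991). We call a Gaussian distribution on $\mathbb H$ *nondegenerate* if its covariance is injective.

**Proposition 1** *(i) Assumption 2 holds if $Y$ is a functional of a Gaussian process, belongs to the Malliavin–Sobolev space $\mathbb D^{1,2}(\mathbb H)$, and has a derivative whose range is almost surely dense in $\mathbb H$.*

*(ii) Assumption 2 holds and $\mathbb H_0=\mathbb H$ if $Y$ is the sum of a square-integrable signal and an independent nondegenerate Gaussian element. The same is true if $\mu$ has finite relative entropy with respect to a nondegenerate Gaussian distribution.*

*(iii) Let $\mathbb H=L^2([0,1];\mathbb R^m)$, and let $dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dB_t$, with $B$ a Brownian motion and $Y_0$ fixed. Suppose that $b$ and $\sigma$ have bounded continuous first derivatives and that $\sigma$ is everywhere invertible. Then Assumption 2 holds. If $\sigma$ is constant, then also $\mathbb H_0=\mathbb H$.*

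Part (ii) places no further restriction on the signal, which may be discrete or generated by any nonlinear factor model. When $\sigma$ depends on the state, part (iii) provides independent factors that determine the path, but we have not shown that the entropy ranking covers all of them.

### 4.2 A case of nonconvergence

We return to the example of the Introduction, with $Y$ centered and the kernel of $C$ spanned by $v$. Each $P_dY$ is a nondegenerate normal vector, because no nonzero multiple of $v$ has finitely many nonzero coordinates. Here $G(X)=C^{1/2}X$, which is independent of $X(v)$.

Suppose that each coordinate $\langle T^d(P_dY),e_j\rangle$ converged in probability. Its limit would be a function $\xi_j(Y)$. By Lemma 1, $(Y,\xi_j(Y))$ would have the distribution of $(G(X),X(e_j))$. Every $X(e_j)$, and hence $X(v)$, would then be a function of $G(X)$, which is a contradiction.

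## 5 Conclusion

A square-integrable random function whose distribution gives no mass to Lipschitz hypersurfaces can be transformed into white noise, without loss of information, by a canonical Brenier map. This map is the limit of the finite-dimensional transformations of GS. Under a finite conditional entropy condition, all its factors can be ranked by entropy, and the resulting expansion reduces to that of Karhunen and Loève for Gaussian data. Convergence rates for the estimated factors, and an exact description of the distributions for which the map exists, remain open.

## A Proofs

We write $\Phi$ and $\phi$ for the standard normal densities on $\mathbb R^d$ and $\mathbb R$, and $\|\cdot\|_2$ for the root mean square. We use the following known results.

**(F1)** (McCann (1995, 1997); Villani (2003), Theorem 4.8.) Given densities $f,g$ on $\mathbb R^d$, there is an $f$-a.e. unique gradient $T$ of a convex function that transports $f$ onto $g$. It satisfies $f=g(T)\det DT$, $f$-a.e., where $DT$ is the Aleksandrov Hessian. Its a.e. inverse is the Brenier map from $g$ onto $f$, whose Jacobian at $T(y)$ is $DT(y)^{-1}$. Every finite convex $\psi$ satisfies $\int\Phi(\nabla\psi)\det D^2\psi\le1$, by the area formula.

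**(F2)** (Ruan (2026); Letrouit and Manole (2026).) If convex functions $\varphi,\tilde\varphi$ on $\mathbb R^d$ have mean zero under $\Phi$, and their gradients transport $\Phi$ onto $\mu,\tilde\mu$ with finite second moments, then $\|\varphi-\tilde\varphi\|_{L^2(\Phi)}\le W_2(\mu,\tilde\mu)$.

**(F3)** (Kellerer (1984).) Let $Q$ be a probability on a Polish space $\mathcal Z$, and let $\mathcal R\subset\mathcal Z^2$ be Borel. The supremum of $\pi(\mathcal R)$ over couplings $\pi$ of $Q$ with itself equals the infimum of $Q(N_1)+Q(N_2)$ over Borel sets with $\mathcal R\subset(N_1\times\mathcal Z)\cup(\mathcal Z\times N_2)$.

**(F4)** (Simon (1978).) Let $B_n\succeq I$ be an increasing sequence of bounded self-adjoint operators. The form $\lim_n\langle B_nu,u\rangle$ is closed on the subspace where it is finite, and so defines a self-adjoint operator $B$ on the closure of that subspace. The operators $B_n^{-1}$ converge strongly to $B^{-1}$ on this closure and to zero on its orthogonal complement.

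Given an orthonormal basis $(e_j)$, call a map (2) *smooth* if $h_i=e_i$, $k\ge2$, and $\varphi$ is $C^2$ with Hessian eigenvalues bounded away from zero and infinity. Smooth maps are dense in $\mathcal G$ for every basis. To see this, replace $\varphi$ by a mollified Moreau envelope, replace each $h_i$ by $P_dh_i$ for a large $d$, and add a small multiple of $\sum_{j\le d}X(e_j)^2$ to the potential.

**Proof of Lemma 1.** To a map (2), associate its centered potential $\varphi_G$. The Gaussian Poincaré inequality gives $\|\varphi_G-\varphi_{\tilde G}\|_2\le\|G-\tilde G\|_2$, so this association extends continuously to $\mathcal G$. By (F2) and density, any $G,\tilde G\in\mathcal G$ with distributions $\mu,\tilde\mu$ satisfy

$$\|\varphi_G-\varphi_{\tilde G}\|_2\le W_2(\mu,\tilde\mu). \tag{6}$$

Let $G_j=\langle G,e_j\rangle$ and, for $t>0$, let $D_{t,j}\varphi(x)=(\varphi(x+te_j)-\varphi(x))/t$. For smooth $G$, convexity gives $G_j(x)\le D_{t,j}\varphi_G(x)\le G_j(x+te_j)$. Therefore

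$$E\big|\tanh D_{t,j}\varphi_G-\tanh G_j\big|\le E\tanh G_j(X+te_j)-E\tanh G_j(X)\le\int|\phi(z-t)-\phi(z)|\,dz\le t. \tag{7}$$

The shift by $te_j$ preserves null sets, and hence convergence in probability. So (7) extends to $\mathcal G$.

Now let $G^n\in\mathcal G$ have distributions $\mu_n$ with $W_2(\mu_n,\mu)\to0$. By (6), the potentials are Cauchy in mean square. Since $t$ is arbitrary in (7), $\tanh G^n_j$ is Cauchy in mean for each $j$. The variables $(G^n_j)^2$ are uniformly integrable, so $G^n_j$ converges in mean square. Moreover,

$$\|(I-P_d)G^n\|_2\le\Big(\int\|(I-P_d)y\|^2\,d\mu\Big)^{1/2}+W_2(\mu_n,\mu).$$

Hence $G^n$ converges in mean square to an element of $\mathcal G$ with distribution $\mu$. Applying this to the finite-dimensional Brenier maps onto the projections of $\mu$ gives existence. Applying it to a sequence that alternates between two solutions gives uniqueness, and continuity follows. ■

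The proof of Theorem 1 rests on two finite-dimensional lemmas.

**Lemma 2** *For $i=0,1$, let $f_i$ be a positive density on $\mathbb R^d$, and let $T_i$ be its Brenier map onto a density bounded by $K_i\Phi$. Then*

$$\int\sqrt{f_0f_1}\,\exp\big(\|T_0-T_1\|^2/8\big)\,dy\le\sqrt{K_0K_1}.$$

**Proof.** Since the $f_i$ are positive, both potentials are finite everywhere. Thus $U=(T_0+T_1)/2$ is the gradient of a finite convex function. Almost everywhere,

$$\Phi(U)=\sqrt{\Phi(T_0)\Phi(T_1)}\;e^{\|T_0-T_1\|^2/8},\qquad\det DU\ge\sqrt{\det DT_0\det DT_1}.$$

By (F1), $\Phi(T_i)\det DT_i\ge f_i/K_i$ and $\int\Phi(U)\det DU\le1$. Combining these relations gives the claim. ■

**Lemma 3** *Let $(Y,Y')$ have a joint density on $\mathbb R^{2d}$, with both marginals equal to a positive density $f$. Let $T$ be the Brenier map from $f$ onto $\Phi$. For $\delta\in(0,1]$ and $\eta>0$,*

$$P\big[Y'-Y\in\mathcal C(e_1,\eta),\ \langle T(Y)-T(Y'),e_1\rangle>\delta\big]\le260\,\theta/\delta^2,\qquad\theta=e^{-(\delta/(32\eta))^2}.$$

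**Proof.** We may assume $\theta\le1/2$, since the bound is otherwise trivial. Write $y=(y_1,y_\perp)$ and, for $t\in[0,1]$, set

$$V_t=\big(Y_1',\,(1-t)Y_\perp+tY'_\perp\big),\qquad V'_t=\big(Y_1,\,(1-t)Y'_\perp+tY_\perp\big).$$

Each of these vectors has a density, being a surjective linear image of $(Y,Y')$. Let $\nu$ be the density of the equal mixture of $V_t$ and $V'_t$, with $t$ uniform and independent of $(Y,Y')$. Set

$$\bar f=(1-\theta)f+\theta\nu.$$

Let $s=\delta/8$ and $p=\int_{-s}^s\phi$, so that $p\ge(\delta/4)\phi(1/8)\ge\delta/16$. Let $\bar T=\nabla\psi$ be the Brenier map from $\bar f$ onto $\Phi$. Let $S=\nabla\chi$ be the Brenier map from $\bar f$ onto $\Phi\mathbf 1\{|x_1|\le s\}/p$. Since $\bar f>0$, the functions $\psi$ and $\chi$ are finite and $|\partial_1\chi|\le s$ almost everywhere. Hence $\chi$ is $s$-Lipschitz along every line parallel to $e_1$.

*Step 1: two dimension-free bounds.* Apply Lemma 2 to $T$ and $\bar T$. Using $\bar f\ge(1-\theta)f$ and $e^z\ge1+z$, we obtain

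$$E\|T(Y)-\bar T(Y)\|^2\le8\big((1-\theta)^{-1/2}-1\big)\le8\theta, \tag{8}$$

and the same bound holds for $Y'$. Next, define

$$M=\frac12\int_0^1\Big(\|(\bar T-S)(V_t)\|+\|(\bar T-S)(V'_t)\|\Big)\,dt.$$

Jensen's inequality, the bound $\nu\le\bar f/\theta$, and Lemma 2 applied to $\bar T$ and $S$ give

$$Ee^{M^2/8}\le\int e^{\|\bar T-S\|^2/8}\,\nu\,dy\le\frac1{\theta\sqrt p}. \tag{9}$$

*Step 2: the rectangle.* Let $F=\psi-\chi$ and $\Delta=Y'-Y$, and suppose that $\Delta\in\mathcal C(e_1,\eta)$, so that $\Delta_1>0$. We follow the closed path $Y\to V_0\to Y'\to V'_0\to Y$. On the two sides parallel to $e_1$, the convexity of $\psi$ and the Lipschitz property of $\chi$ give

$$F(V_0)-F(Y)\ge\big(\partial_1\psi(Y)-s\big)\Delta_1,\qquad F(V'_0)-F(Y')\ge\big(-\partial_1\psi(Y')-s\big)\Delta_1.$$

The function $F$ is locally Lipschitz. By Fubini's theorem, almost surely, it is differentiable at $V_t$ and $V'_t$ for almost every $t$. The other two sides thus satisfy

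$$|F(Y')-F(V_0)|+|F(Y)-F(V'_0)|\le2M\|\Delta_\perp\|\le2M\eta\Delta_1.$$

The four increments sum to zero. Dividing by $\Delta_1$ yields

$$\langle\bar T(Y)-\bar T(Y'),e_1\rangle\le2s+2M\eta=\delta/4+2M\eta. \tag{10}$$

*Step 3: conclusion.* By (10), the event in the lemma implies that at least one of the following holds:

$$\|T(Y)-\bar T(Y)\|>\delta/4,\qquad\|T(Y')-\bar T(Y')\|>\delta/4,\qquad M>\delta/(8\eta).$$

By (8), each of the first two has probability at most $128\theta/\delta^2$. By (9), the third has probability at most

$$\frac{e^{-\delta^2/(512\eta^2)}}{\theta\sqrt p}=\frac\theta{\sqrt p}\le\frac{4\theta}{\delta^2}.$$

Adding the three bounds completes the proof. ■

**Proof of Theorem 1.** Choose a basis with $e_1=u$. Let $Q$ be the distribution of $(X(u),Y)$ on $\mathcal Z=\mathbb R\times\mathbb H$, and define the open set

$$\mathcal R=\big\{((a,y),(a',y')):\ a-a'>\delta,\ y'-y\in\mathcal C(u,\eta)\big\}.$$

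Let $\pi$ be any coupling of $Q$ with itself. By disintegration, there are two white noises $X,X'$ on one probability space such that $((X(u),G(X)),(X'(u),G(X')))$ has distribution $\pi$. Let $Z,Z'$ be white noises independent of each other and of $(X,X')$, and set

$$X^n=\sqrt{1-1/n}\,X+Z/\sqrt n,\qquad X'^n=\sqrt{1-1/n}\,X'+Z'/\sqrt n.$$

Take smooth maps $G^n\to G$, where $G^n$ involves $d_n$ coordinates. Each $G^n$ is a $C^1$ diffeomorphism of $\mathbb R^{d_n}$ whose inverse is the gradient of a convex function. The pair $(G^n(X^n),G^n(X'^n))$ therefore satisfies the conditions of Lemma 3, with $T=(G^n)^{-1}$.

For each fixed $m$,

$$\|G^n(X^n)-G(X)\|_2\le\|G^n-G^m\|_2+\|G^m(X^n)-G^m(X)\|_2+\|G^m-G\|_2.$$

The middle term vanishes as $n\to\infty$, since $G^m$ is a Lipschitz function of finitely many coordinates. Hence $G^n(X^n)\to G(X)$ in mean square, and similarly for $X'$. As $\mathcal R$ is open, Lemma 3 and the portmanteau theorem give $\pi(\mathcal R)\le260\,\theta/\delta^2$.

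By (F3), there are Borel sets $N_1,N_2$ with $\mathcal R\subset(N_1\times\mathcal Z)\cup(\mathcal Z\times N_2)$ and $Q(N_1)+Q(N_2)\le300\,\theta/\delta^2$. Take $N=N_1\cup N_2$. ■

**Proof of Theorem 2.** Fix a unit vector $u$, and let $Q_y$ be the conditional distribution of $X(u)$ given $Y=y$. Take rationals $a<b\le a+1$ and an integer $m\ge1$. Let $N^m$ be the set given by Theorem 1 for $\delta=b-a$ and $\eta=1/m$, and let $N^m_y=\{z:(z,y)\in N^m\}$. Define

$$B(a,b,m)=\big\{y:\ Q_y\big((-\infty,a)\setminus N^m_y\big)>0\ \text{ and }\ Q_y\big((b,\infty)\setminus N^m_y\big)>0\big\}.$$

If $y,y'\in B(a,b,m)$, there are $z>b$ and $z'<a$ with $(z,y)$ and $(z',y')$ outside $N^m$. Since $z'<z-\delta$, Theorem 1 implies $y'-y\notin\mathcal C(u,1/m)$. The same holds with $y$ and $y'$ exchanged, so

$$|\langle y'-y,u\rangle|\le m\|(y'-y)_\perp\|.$$

Thus $B(a,b,m)$ is the graph of a Lipschitz function on a subset of the orthogonal complement of $u$. Extending that function, we see that $B(a,b,m)$ lies in a Lipschitz hypersurface.

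By (3), $\sum_m\int Q_y(N^m_y)\,d\mu(y)<\infty$. Hence, for $\mu$-almost every $y$, we have $Q_y(N^m_y)\to0$ for all rational pairs $(a,b)$ as above. If $Q_y$ is not a point mass, it charges both $(-\infty,a)$ and $(b,\infty)$ for some such pair. Then $y\in B(a,b,m)$ for large $m$. So $Q_y$ is a point mass for almost every $y$ outside a countable union of Lipschitz hypersurfaces.

Let $\mathcal S$ be the union of these hypersurfaces as $u$ ranges over an orthonormal basis $(e_j)$, and let $T_{e_j}(y)=E[X(e_j)\mid Y=y]$. This proves (i) for the basis vectors. It extends to every $u$ because $X(u)=\sum_j\langle u,e_j\rangle X(e_j)$ almost surely.

Under Assumption 2, $\mu(\mathcal S)=0$. Hence $T(Y)=X$ and $G(T(Y))=Y$ almost surely. The inverse of any other map as in (ii) is an element of $\mathcal G$ with distribution $\mu$, so it equals $G$ by Lemma 1. ■

**Proof of Corollary 1.** Let $G^d\in\mathcal G$ correspond to the distribution of $P_dY$. By Lemma 1, $G^d\to G$. The pair $(P_dY,\langle T^d(P_dY),u\rangle)$ has the same distribution as $(G^d(X),X(P_du))$. For any bounded continuous $\tau$ on $\mathbb H$, Theorem 2 then gives

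$$\|\langle T^d(P_dY),u\rangle-\tau(P_dY)\|_2=\|X(P_du)-\tau(G^d(X))\|_2\to\|T_u-\tau\|_{L^2(\mu)}.$$

Also $\tau(P_dY)\to\tau(Y)$ in mean square. Therefore

$$\limsup_d\|\langle T^d(P_dY),u\rangle-T_u(Y)\|_2\le2\|T_u-\tau\|_{L^2(\mu)},$$

and the right-hand side can be made arbitrarily small. ■

**Lemma 4** *The operator $A_\varepsilon(X)$ is almost surely self-adjoint, positive semidefinite and Hilbert–Schmidt. For $0<\varepsilon'<\varepsilon\le1$,*

$$J_{\varepsilon'}\preceq J_\varepsilon\preceq\ln(C^{1/2}+\varepsilon I). \tag{11}$$

*For any two distributions with finite second moments,*

$$\|J_\varepsilon(\mu)-J_\varepsilon(\tilde\mu)\|_{HS}\le\sqrt2\,\varepsilon^{-2}\,W_2(\mu,\tilde\mu). \tag{12}$$

**Proof.** The operator $A_\varepsilon$ is linear in $G$, and Bessel's inequality gives $E\|A_\varepsilon(X)\|_{HS}^2\le\|G\|_2^2/\varepsilon$. For smooth $G$, write $W=\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon Z$. Gaussian integration by parts gives

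$$\langle A_\varepsilon(x)h,k\rangle=E\langle D^2\varphi_G(W)h,k\rangle=\varepsilon^{-1}E\big[\varphi_G(W)\big(Z(h)Z(k)-\langle h,k\rangle\big)\big]. \tag{13}$$

The middle expression shows that $A_\varepsilon(x)$ is self-adjoint and positive semidefinite. It also shows that

$$A_\varepsilon(x)=EA_{\varepsilon'}\big(\rho x+\sqrt{1-\rho^2}Z\big),\qquad\rho=\sqrt{(1-\varepsilon)/(1-\varepsilon')}.$$

These properties, and the equality of the outer terms of (13), extend to $\mathcal G$ by density. Since the logarithm is operator concave and operator monotone, Jensen's inequality yields $J_{\varepsilon'}\preceq J_\varepsilon\preceq\ln(A_1+\varepsilon I)$, where $A_1=EA_\varepsilon(X)$ is nonrandom. By Bessel's inequality,

$$\|A_1k\|^2=\sum_j\big(E[\langle Y,k\rangle X(e_j)]\big)^2\le\langle Ck,k\rangle.$$

Thus $A_1^2\preceq C$, so $A_1\preceq C^{1/2}$, and (11) follows.

Finally, any square-integrable $F(Z)$ satisfies $\sum_{i,j}(E[F(Z)(Z(e_i)Z(e_j)-\langle e_i,e_j\rangle)])^2\le2EF(Z)^2$. With (13) and (6), this gives

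$$E\|A_\varepsilon(X)-\tilde A_\varepsilon(X)\|_{HS}^2\le2\varepsilon^{-2}W_2(\mu,\tilde\mu)^2.$$

The map $A\mapsto\ln(A+\varepsilon I)$ is $1/\varepsilon$-Lipschitz for the Hilbert–Schmidt norm on positive semidefinite operators, which proves (12). ■

**Proof of Theorem 3(i) and Theorem 4(i).** Let $c=1+\ln(\sqrt{\lambda_1}+1)$. By (11), the operators $cI-J_\varepsilon$ dominate $I$ and increase as $\varepsilon\downarrow0$. By (F4), their limiting form defines a self-adjoint operator $cI-\bar J$ on $\mathbb H_0$. Moreover, $R_\varepsilon=(cI-J_\varepsilon)^{-1}$ converges strongly to the operator $R$ that equals $(cI-\bar J)^{-1}$ on $\mathbb H_0$ and zero on its complement. By (11),

$$0\preceq R\preceq R_\varepsilon\preceq\big(cI-\ln(C^{1/2}+\varepsilon I)\big)^{-1}. \tag{14}$$

Let $\Pi$ project onto the first $m$ eigenvectors of $C$. Every positive semidefinite $B$ satisfies $\|B\|\le\|\Pi B\Pi\|+\|(I-\Pi)B(I-\Pi)\|$. Hence

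$$\|R_\varepsilon-R\|\le\|\Pi(R_\varepsilon-R)\Pi\|+\big(c-\ln(\sqrt{\lambda_{m+1}}+\varepsilon)\big)^{-1}.$$

Letting $\varepsilon\to0$ and then $m\to\infty$, we obtain

$$\|R_\varepsilon-R\|\to0. \tag{15}$$

As $\varepsilon\to0$, the last operator in (14) converges in norm to a compact operator with eigenvalues $(c-\frac12\ln\lambda_j)^{-1}$. So $R$ is compact and, by the min-max principle, its ordered eigenvalues satisfy $r_j\le(c-\frac12\ln\lambda_j)^{-1}$.

The eigenvectors $u^j$ with $r_j>0$ form an orthonormal basis of $\mathbb H_0$, and $\bar Ju^j=(c-1/r_j)u^j$. Thus

$$H_{u^j}=\tfrac12\ln(2\pi e)+c-1/r_j\le\tfrac12\ln(2\pi e\lambda_j).$$

Equation (5) is the spectral representation of the closed form.

It remains to prove maximality. If some $v^i\notin\mathbb H_0$, then $\sum_iH_{v^i}=-\infty$. Otherwise, (5) gives $\sum_iH_{v^i}=\sum_jw_jH_{u^j}$, where $w_j=\sum_i\langle v^i,u^j\rangle^2\in[0,1]$ and $\sum_jw_j=k$. This sum is at most $\sum_{j\le k}H_{u^j}$. ■

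**Proof of Theorem 4(ii) and (iii).** In (ii), the map $EY+C^{1/2}X$ is a limit of gradients of convex quadratic functions and has distribution $\mu$. It equals $G$ by Lemma 1. Then $A_\varepsilon=C^{1/2}$ and $\bar J=\frac12\ln C$, which gives all the claims.

In (iii), identify the subspace with $\mathbb R^d$. By Lemma 1, $G=T^{-1}=\nabla\varphi$ on $\mathbb R^d$, and $A_\varepsilon$ vanishes on the orthogonal complement. Let $K$ be the Aleksandrov Hessian of $\varphi$. By (F1), $K(X)=DT(Y)^{-1}$ almost surely.

The matrix $A_\varepsilon(x)$ is a Gaussian average of the distributional Hessian of $\varphi$. This Hessian is a positive semidefinite measure with absolutely continuous part $K$. Hence $A_\varepsilon(x)\succeq EK(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon Z)$. In particular $K(X)$ is integrable, and Jensen's inequality gives

$$\langle J_\varepsilon u,u\rangle\ge E\langle\ln K(X)\,u,u\rangle.$$

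For the reverse inequality, Aleksandrov's theorem gives $G(x+v)=G(x)+K(x)v+o(\|v\|)$ at almost every $x$. Inserting this in (4) shows that $A_\varepsilon(x)\to K(x)$. Here the contribution from outside any fixed neighborhood of $x$ vanishes, by the Cauchy–Schwarz inequality and the square-integrability of $G$.

Since $E\operatorname{tr}A_\varepsilon(X)=\operatorname{tr}A_1<\infty$, the matrices $\ln(A_\varepsilon(X)+\kappa I)$ are uniformly integrable for each $\kappa>0$. Therefore

$$\lim_{\varepsilon\downarrow0}\langle J_\varepsilon u,u\rangle\le E\langle\ln(K(X)+\kappa I)u,u\rangle.$$

Letting $\kappa\downarrow0$ completes the proof. ■

**Proof of Theorem 3(ii).** Choose a basis with $e_1=u$. Let $Y^d=P_dY+d^{-1}\sum_{j\le d}Z(e_j)e_j$, where $Z$ is independent of $Y$. Its distribution $\mu_d$ converges to $\mu$ in $W_2$, and it has a positive density $f$ on $\mathbb R^d$. Let $T$ be the Brenier map from $f$ onto $\Phi$, with first coordinate $T_1$.

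Since $T_1$ is nondecreasing in $y_1$, we have $\int\phi(T_1)\,\partial_1T_1\,dy_1\le1$ on almost every line parallel to $e_1$. Jensen's inequality gives

$$E\ln\frac{\phi(T_1(Y^d))\,\partial_1T_1(Y^d)}{f(Y^d_1\mid Y^d_\perp)}\le0,$$

that is, $\frac12\ln(2\pi e)-E\ln\partial_1T_1(Y^d)\ge h(Y^d_1\mid Y^d_\perp)$.

By concavity of the logarithm, $\langle\ln DT\,e_1,e_1\rangle\le\ln\partial_1T_1$. Combining these bounds with (11) and Theorem 4(iii), we obtain

$$\tfrac12\ln(2\pi e)+\langle J_\varepsilon(\mu_d)u,u\rangle\ge h(Y^d_1\mid Y^d_\perp)\ge h(Y^d_1\mid Y_\perp,Z)=h(\langle Y,u\rangle\mid Y_\perp).$$

The second inequality holds because conditioning reduces entropy. Now let $d\to\infty$, using (12), and then let $\varepsilon\downarrow0$. ■

**Proof of Theorem 5.** Apply the ergodic theorem to $\|y\|^2$ and to a countable convergence-determining class of bounded continuous functions. This gives $W_2(\hat\mu_n,\mu)\to0$ almost surely, so suitable sequences $\varepsilon_n$ exist.

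By (12), $\|\hat J-J_{\varepsilon_n}\|\xrightarrow{p}0$. Since $cI-J_{\varepsilon_n}\succeq I$, it follows from (15) that $\|(cI-\hat J)^{-1}-R\|\xrightarrow{p}0$. The min-max principle gives convergence of the $j$-th eigenvalue. If $r_j$ is simple, it is an isolated simple eigenvalue of $R$, and norm convergence gives convergence of the eigenvector up to sign.

Write $u=u^j$, and let $\tau$ be bounded and continuous. By Jensen's inequality and the triangle inequality,

$$\Big(\frac1n\sum_i\big(\hat x_{ij}-T_u(Y_i)\big)^2\Big)^{1/2}\le\|\hat u^j-u\|+\|X(u)-\tau(\hat G(X))\|_2+\|\tau-T_u\|_{L^2(\hat\mu_n)}.$$

The first term vanishes in probability. The second converges almost surely to $\|T_u-\tau\|_{L^2(\mu)}$, by Lemma 1 and Theorem 2. The third has the same limit, by the ergodic theorem. This limit can be made arbitrarily small by the choice of $\tau$. ■

**Proof of Proposition 1.** (i) Write $Y=F(\zeta)$ with $\zeta$ Gaussian. Let $\Sigma$ be a Lipschitz hypersurface with direction $u$ and Lipschitz constant $L$. No difference of two points of $\Sigma$ lies in the open cone $\mathcal O=\{v:|\langle v,u\rangle|>L\|v_\perp\|\}$.

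Fix a Cameron–Martin direction $k$. The functional $F$ has a version that is locally absolutely continuous on lines parallel to $k$, with derivative $D_kF$ almost everywhere (Bogachev (1998), Chapter 5). Consider the set of $\zeta$ at which this version takes a value in $\Sigma$ and has a derivative along $k$ that lies in $\mathcal O$. On each line parallel to $k$, the points of this set are isolated, and hence countable. The set is therefore null, so

$$P[F\in\Sigma,\ D_kF\in\mathcal O]=0.$$

Let $k$ range over a countable dense set. Since the derivative has dense range, almost surely some $D_kF$ lies in $\mathcal O$. Hence $P[F\in\Sigma]=0$.

(ii) Part (i) applies to every nondegenerate Gaussian distribution. Assumption 2 follows by conditioning on the signal in the first case, and by absolute continuity in the second.

Let $u$ be a unit eigenvector of the Gaussian covariance, with eigenvalue $\lambda>0$. In the first case, conditioning further on the signal gives $h(\langle Y,u\rangle\mid Y_\perp)\ge\frac12\ln(2\pi e\lambda)$. In the second case, if $D$ is the relative entropy, the chain rule gives $h(\langle Y,u\rangle\mid Y_\perp)\ge\frac12\ln(2\pi\lambda)-D$. Theorem 3(ii) then yields $\mathbb H_0=\mathbb H$.

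(iii) The path belongs to $\mathbb D^{1,2}(\mathbb H)$. Its derivative in the direction $\int_0^\cdot k_s\,ds$ is

$$t\mapsto\Gamma_t\int_0^t\Gamma_s^{-1}\sigma(Y_s)k_s\,ds,$$

where the first variation process $\Gamma$ is continuous and invertible (Nualart (2006), Sections 2.2 and 2.3). Taking $k_s=\sigma(Y_s)^{-1}\Gamma_sg'(s)$ shows that the range contains $t\mapsto\Gamma_tg(t)$ for every $C^1$ function $g$ with $g(0)=0$. The range is thus dense, and (i) applies.

If $\sigma$ is constant, Girsanov's theorem shows that $\mu$ has relative entropy $\frac12E\int_0^1\|\sigma^{-1}b(Y_t)\|^2dt<\infty$ with respect to the distribution of $Y_0+\sigma B$. Then (ii) applies. ■
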